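\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\W}{\mathbb W}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\St}{\mathcal S}
\newcommand{\ind}{\mathbb I}
\newcommand{\CE}{\mathrm{CE}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\begin{frontmatter}

\title{A Continuous Time Dalang--Morton--Willinger Theorem for Nondegenerate It\^o Markets with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an investor who trades continuously, observes the market with a delay $\delta>0$, and faces no admissibility constraint. Prices follow an It\^o semimartingale, possibly with jumps, whose characteristics satisfy pathwise bounds and a mild nondegeneracy condition. We prove that for every $\delta$, with at most one exception, absence of arbitrage is equivalent to the existence of a delayed martingale measure with bounded density, and to the existence of an optimal strategy for exponential utility. The exception can occur. For continuous prices in an open subset of $\R^d$, with locally bounded and locally elliptic coefficients, every positive delay removes all arbitrage. If the diffusion matrix is also a continuous function of the price, then the certainty equivalent for horizon $T$ and unit risk aversion is at most $(1+o(1))dT/(2\delta)$ as $\delta\downarrow0$. The constant is sharp.
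\end{abstract}

\end{frontmatter}

\section{Introduction and the Main Results}\label{sec:1}

Orders are based on information that is already out of date when they are executed. Dolinsky \cite{D} solved the continuous time exponential utility maximization problem with such a delay, for a Gaussian price whose law is equivalent to the Wiener measure. See \cite{DZ} for discrete time and \cite{D26} for the Ornstein--Uhlenbeck model. The strategy found in \cite{D} is optimal among \emph{all} delayed strategies with square integrable paths. Without delay this would be impossible, because every functional of a Brownian path is then a stochastic integral \cite{Du}. The classical theory \cite{DS} therefore imposes a lower bound on the running wealth, a quantity which a delayed investor does not observe.

We show that this feature of \cite{D} reflects a general fact. Under delay, a nondegenerate It\^o market behaves like a market with finitely many trading dates. Except possibly at one value of the delay, the theorem of Dalang, Morton and Willinger \cite{DMW} holds for it, with plain no-arbitrage, unrestricted strategies and bounded densities (Theorem \ref{thm1}). This applies to many models that have arbitrage in the classical sense, so one can ask what such an arbitrage is worth to a fast investor. For locally elliptic diffusions the answer is, asymptotically, at most half a unit of risk tolerance per asset and per delay period (Theorem \ref{thm2}).

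The closest earlier result is due to Kabanov and Stricker \cite{KS}, who extended \cite{DMW} to delayed information in finite discrete time. In continuous time, Cuchiero, Klein and Teichmann \cite{CKT} allow far more general prices than we do. Their no-arbitrage condition, however, is imposed on an $L^p$-closure of the superhedgeable claims, and their superhedges lie in this closure. Here no closure is needed. Fukasawa \cite{F} obtained a fundamental theorem based on plain no-arbitrage from a different friction, namely discrete price quotes. Dokuchaev \cite{Do} observed that delay excludes the arbitrage of fractional Brownian motion with Hurst index above $1/2$. Small delay asymptotics for option prices in the Bachelier model are due to Bank and Dolinsky \cite{BD}.

We now describe the market. Fix $T>0$ and a filtered space $(\Omega,\F_T,(\F_t)_{0\le t\le T},\PP)$ with the usual conditions. We write $\E$ for $\E_{\PP}$, $|\cdot|$ for the Euclidean norm of a vector or a matrix, and $H(\cdot|\cdot)$ for relative entropy. The interest rate is zero. The price $X$ is an $\R^d$-valued It\^o semimartingale,
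\begin{align*}
X_t=X_0&+\int_0^t b_s\,ds+X^c_t+\int_0^t\!\int_{|z|\le1}z\,\big(\mu(ds,dz)-\Pi_s(dz)ds\big)\\
&+\int_0^t\!\int_{|z|>1}z\,\mu(ds,dz).
\end{align*}
Here $X^c$ is a continuous local martingale with $d\langle X^c\rangle_t=c_t\,dt$, and $\mu$ is the jump measure, with compensator $\Pi_t(dz)dt$. We assume the following.
\begin{itemize}
\item[(A1)] Almost surely, $\int_0^T|b_t|^2dt<\infty$ and
$$\esssup_{t\le T}\Big(|c_t|+\int(|z|^2\wedge1)\Pi_t(dz)\Big)<\infty.$$
\item[(A2)] For every $s<T$, with $\lambda_{\min}$ denoting the smallest eigenvalue,
$$\PP\Big(\essinf_{s<t<T}\lambda_{\min}(c_t)>0\,\Big|\,\F_s\Big)>0\quad\mbox{a.s.}$$
\end{itemize}
No moment condition or Markov property is required. Condition (A2) asks only that the volatility always has some chance of staying nondegenerate. For instance, the Heston model qualifies with or without the Feller condition.

Let $\mathcal O_t\subset\F_t$ be any complete filtration. It describes what is observed, and it need not contain the prices. For $\delta>0$ put $\mathcal G^\delta_t:=\mathcal O_{(t-\delta)^+}$. Let $\A_\delta$ be the space of all $\R^d$-valued $\mathcal G^\delta$-predictable processes $\gamma$ with
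$$\|\gamma\|:=\Big(\int_0^T|\gamma_t|^2dt\Big)^{1/2}<\infty\quad\mbox{a.s.}$$
Note that $\|\gamma\|$ is a random variable. We identify strategies which agree $dt\otimes\PP$-a.e. By (A1) the gain $V(\gamma):=\int_0^T\gamma_t\cdot dX_t$ is well defined. We call $\gamma$ an \emph{arbitrage} if $V(\gamma)\ge0$ a.s. and $\PP(V(\gamma)>0)>0$. The spaces $\A_\delta$ decrease in $\delta$, and we define the critical delay
$$\delta_*:=\inf\{\delta>0:\ \A_\delta\mbox{ contains no arbitrage}\}\in[0,\infty].$$
The certainty equivalent for exponential utility with unit risk aversion is
\begin{equation}\label{CE}
\CE(\delta):=-\log\inf_{\gamma\in\A_\delta}\E\big[e^{-V(\gamma)}\big].
\end{equation}
For risk aversion $\alpha$ it equals $\CE(\delta)/\alpha$.

A probability measure $\Q\sim\PP$ is \emph{fair} for a class of strategies if $V(\gamma)\in L^1(\Q)$ and $\E_\Q[V(\gamma)]=0$ for every $\gamma$ in the class with $\|\gamma\|$ bounded. Fairness for $\A_\delta$ implies the delayed martingale property $\E_\Q[X_t-X_s|\mathcal G^\delta_s]=0$, $s\le t$, of \cite{KS}. Let $\mathcal M_\delta$ be the set of all $\Q\sim\PP$ which are fair for $\A_\delta$, have a bounded density $d\Q/d\PP$, and satisfy $\E_\Q[V(\gamma)]=0$ for every $\gamma\in\A_\delta$ with $\E_\Q[V(\gamma)^-]<\infty$.

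\begin{thm}\label{thm1}
Assume (A1)--(A2), and let $\delta>0$ with $\delta\ne\delta_*$. The following are equivalent.
\begin{itemize}
\item[(i)] $\A_\delta$ contains no arbitrage.
\item[(ii)] Some $\Q\sim\PP$ is fair for $\A_\delta$.
\item[(iii)] $\mathcal M_\delta\neq\emptyset$.
\item[(iv)] The infimum in (\ref{CE}) is attained.
\end{itemize}
Suppose that they hold, that is, $\delta>\delta_*$. Let $\xi$ be any real random variable.
\begin{itemize}
\item[(a)] The cone $\{V(\gamma)-\eta:\gamma\in\A_\delta,\ \eta\ge0\}$ is closed in probability.
\item[(b)] Some $\Q\in\mathcal M_\delta$ integrates $\xi$ and, with $\min\emptyset=\infty$,
\begin{align*}
&\min\{y\in\R:\ y+V(\gamma)\ge\xi\mbox{ for some }\gamma\in\A_\delta\}\\
&=\sup\{\E_\Q[\xi]:\ \Q\in\mathcal M_\delta,\ \xi\in L^1(\Q)\}.
\end{align*}
\item[(c)] If $U:\R\to\R$ is increasing, strictly concave and bounded from above, and $\E[U(-\xi)]>-\infty$, then $\E[U(V(\gamma)-\xi)]$ has a unique maximizer in $\A_\delta$.
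\item[(d)] $\CE(\delta)=\inf_{\Q\in\mathcal M_\delta}H(\Q|\PP)<\infty$.
\end{itemize}
\end{thm}

\begin{rem}
The restriction $\delta\ne\delta_*$ cannot be removed; see Section \ref{sec:crit}. Nor can (A2) be omitted. Let $dX_t=dt+(T-t)dW_t$ with $W$ a Brownian motion. There is no arbitrage for any $\delta>0$, since nonzero gains over periods of length $\delta$ are conditionally Gaussian with positive variance. But $V(n\ind_{(T-1/n,T]})\to1$ in $L^2(\PP)$, so $\mathcal M_\delta=\emptyset$ for all $\delta$.
\end{rem}

Our second result concerns the following models, which satisfy (A1)--(A2).
\begin{itemize}
\item[(D)] $X$ is continuous, starts at a constant $x$, and stays in an open set $D\subset\R^d$. For every compact $C\subset D$ there is a constant $K$ such that $|b_t|+|c_t|+|c_t^{-1}|\le K$ whenever $X_t\in C$.
\end{itemize}
The coefficients may explode or degenerate at the boundary of $D$. Thus (D) includes standard examples of classical arbitrage, such as the three-dimensional Bessel process \cite{DS95} and volatility-stabilized markets \cite{FK}. Below, $\W_x$ is the Wiener measure started at $x$, and $\mathcal W_2$ is the quadratic Wasserstein distance.

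\begin{thm}\label{thm2}
Assume (D).
\begin{itemize}
\item[(a)] $\delta_*=0$. Hence all the conclusions of Theorem \ref{thm1} hold for every $\delta>0$.
\item[(b)] If $c_t=\Sigma(X_t)$ with $\Sigma$ continuous and positive definite on $D$, then
$$\limsup_{\delta\downarrow0}\delta\,\CE(\delta)\le\frac{dT}2.$$
\item[(c)] Suppose that $D$ is convex, $X$ is the canonical process, $\mathcal O_t=\F_t$ is its augmented filtration, and $\PP\ll\W_x$ with a density in $L^p(\W_x)$ for all $p<\infty$. Then
$$\lim_{\delta\downarrow0}\delta\,\CE(\delta)=\Lambda:=\frac12\inf_{\pi}\mathcal W_2^2\big(\pi,N(x,TI)\big),$$
where $\pi$ ranges over the laws on $D$ with mean $x$ and finite second moment.
\end{itemize}
\end{thm}

\begin{rem}
Arbitrage depends only on the null sets of $\PP$. So $\delta_*=0$, and Theorem \ref{thm1} applies, for every $\PP\sim\W_0$, Gaussian or not. A nondecreasing delay function $\tau(t)\le(t-\epsilon)^+$ as in \cite{D} corresponds to $\delta=\epsilon$ and $\mathcal O_s=\F_{\tau((s+\epsilon)\wedge T)}$. In this generality we obtain existence, uniqueness and duality, but no explicit formula for the optimizer.
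\end{rem}

The proof of Theorem \ref{thm1} rests on an estimate which is false without delay: in the absence of arbitrage, the size of a strategy is controlled by its terminal losses (Lemma \ref{lem:coer}). Discrete time proofs use compactness of the unit sphere of positions, which is not available here. We replace it by weak compactness and a small ball estimate. The induction on the first trading period follows \cite{KS}. Quantitative forms of no-arbitrage appear in \cite{RS} and, for a one-period model with countably many independent factors, in \cite{CR}. Small ball bounds for continuous martingales with volatility bounded above and below go back to \cite{M}. In Theorem \ref{thm2}, the moving average change of measure and the entropy lower bound adapt ideas of \cite{BD}, where the link with optimal transport is also noted.

\subsection{Computational Example}
Let $X$ be a three-dimensional Bessel process started at $x>0$, and let $\mathcal O$ be its filtration. Then $D=(0,\infty)$ and $d\PP/d\W_x=(X_T/x)\ind_{\min X>0}$, so Theorem \ref{thm2}(c) applies.

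Let $B_T\sim N(0,T)$, and let $y\in\R$ be the unique solution of $\E[(y+B_T)^+]=x$. The random variable $(y+B_T)^+$ minimizes $\frac12(\xi-x-B_T)^2-(y-x)\xi$ pointwise over $\xi\ge0$. Hence it minimizes $\E[(\xi-x-B_T)^2]$ over all $\xi\ge0$ with mean $x$. Convex combinations with the constant $x$ show that requiring $\xi>0$ does not change the infimum. Therefore
$$\lim_{\delta\downarrow0}\delta\,\CE(\delta)=\frac12\mathrm{Var}\big((y+B_T)^-\big)>0.$$
As $x\downarrow0$ we have $y\to-\infty$, and the right-hand side tends to $T/2$. For $d$ independent copies of $X$ the minimization separates over the coordinates. So the constant $dT/2$ in Theorem \ref{thm2}(b) is sharp in every dimension.

\subsection{An Example at the Critical Delay}\label{sec:crit}
The following construction is modelled on Tsirelson's equation \cite{T}. Let $d=1$, $T=2$, and let $X$ be the canonical process. For $k\ge1$ set
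$$I_k:=(1+2^{-k},1+2^{1-k}],\qquad e_k:=2^{k/2}\ind_{I_k},\qquad\Delta_k:=V(e_k).$$
Let $\xi_k=2$ if $X_{2^{-k}}>X_{2^{-k-1}}$, and $\xi_k=4$ otherwise. Put
$$q_k:=(\xi_1\cdots\xi_{k-1})^{-1},\qquad S:=\sum_{k\ge1}q_k\Delta_k,\qquad\PP:=\W_0(\,\cdot\,|S>0),$$
and let $\mathcal O_t=\F_t$ be the augmented filtration of $X$. Since $\PP\ll\W_0$, the Girsanov theorem shows that (A1)--(A2) hold with $c\equiv1$. Also $\PP=\W_0$ on the events observed up to time $1$. We claim that for $\delta=1$ condition (i) holds and (ii) fails, so that $\delta_*=1$.

Let $\gamma\in\A_1$ with $V(\gamma)\ge0$. Under $\W_0$, given the path up to time $1$, the pair $(\int_1^2\gamma\,dX,S)$ is centered Gaussian. Its first coordinate is bounded from below on $\{S>0\}$. This forces $\gamma=\lambda\sum_kq_ke_k$ on $(1,2]$ for an $\F_1$-measurable $\lambda\ge0$, and then $\int_0^1\gamma\,dX\ge0$. Since $\gamma$ is deterministic on $[0,1]$, it vanishes there.

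The restriction of $\gamma$ to $I_{k+1}$ is $\F_{2^{-k}}$-measurable. Hence so is $\lambda q_k=\xi_k\lambda q_{k+1}$, which is therefore independent of $\xi_1,\dots,\xi_{k-1}$. Now $\lambda=(\lambda q_k)\xi_1\cdots\xi_{k-1}$. For every $y>0$, the probability that $y\le\lambda<2y$ is thus at most the largest atom of the binomial law $\mathrm{Bin}(k-1,1/2)$. Letting $k\to\infty$ gives $\lambda=0$. So (i) holds.

Suppose that $\Q\sim\PP$ is fair for $\A_1$. The closed graph theorem, applied to $V:L^2[0,2]\to L^1(\Q)$, gives $K:=\sup_j\E_\Q|\Delta_j|<\infty$. For $j\le k$ the ratio $q_j/q_k=\xi_j\cdots\xi_{k-1}$ is $\F_{2^{-j}}$-measurable. So $\sum_{j\le k}(q_j/q_k)e_j$ is a bounded element of $\A_1$. Its gain $S/q_k-\sum_{j>k}(q_j/q_k)\Delta_j$ has mean zero. Hence $2^{k-1}\E_\Q[S]\le K$ for all $k$, which contradicts $S>0$.

\section{Proof of Theorem \ref{thm1}}\label{sec:2}

We begin by localizing. With $\inf\emptyset=\infty$, let $\rho_m$ be the infimum of all $t\le T$ such that $\int_0^t|b_s|^2ds>m$, or such that the set
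$$\Big\{s\le t:\ |c_s|+\int(|z|^2\wedge1)\Pi_s(dz)>m\Big\}$$
has positive Lebesgue measure. Let $X^m$ be the stopped process $X_{\cdot\wedge\rho_m}$ with its jumps of size larger than $m$ removed. Then $X^m=X_0+M^m+\int_0^\cdot\beta^m_sds$, where $M^m$ is a square integrable martingale, and for a constant $K_m\ge m$,
\begin{equation}\label{loc}
\int_0^T|\beta^m_s|^2ds\le K_m,\qquad d\langle M^m\rangle_s\le K_mI\,ds.
\end{equation}
By (A1) the events $\Omega_m:=\{\rho_m=\infty,\ \sup_t|\Delta X_t|\le m\}$ increase to a set of full measure. On $\Omega_m$ integrals with respect to $X$ and $X^m$ coincide.

A \emph{weight} is a random variable with values in $(0,1]$. By (\ref{loc}), the weight $Z_*:=\sum_{m\ge1}2^{-m}(4K_m)^{-1}\ind_{\Omega_m}$ satisfies
\begin{equation}\label{up}
\E[Z_*V(\gamma)^2]\le\E[\|\gamma\|^2]
\end{equation}
for every $(\F_t)$-predictable $\gamma$ with $\|\gamma\|<\infty$. Stopping a strategy when $\int_0^t|\gamma_s|^2ds$ reaches $1$, we deduce
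\begin{equation}\label{cont}
\|\gamma_n\|\to0\mbox{ in probability}\ \Longrightarrow\ V(\gamma_n)\to0\mbox{ in probability}.
\end{equation}
The first two lemmas give a converse under delay. For $s<T$ put
$$E_m(s):=\Omega_m\cap\{c_r\ge I/m\mbox{ for a.e. }r\in(s,T)\}.$$

\begin{lem}\label{lem:ball}
For every $m$ there are constants $a,C>0$ with the following property. Let $s<t$, and let $\eta\in\R$ and $\gamma\in L^2((s,t];\R^d)$ be $\F_s$-measurable. Then for all $\epsilon>0$, on $\{\gamma\ne0\}$,
$$\PP\big(E_m(s)\cap\{|\eta+V(\gamma)|\le\epsilon\|\gamma\|\}\,\big|\,\F_s\big)\le C\epsilon^{2a}.$$
\end{lem}
\textbf{Proof:}
By homogeneity we may assume $\|\gamma\|=1$. Put $K:=K_m$, $a:=1/(16K^2)$ and
$$\varphi(y):=\frac1{1+y^2},\qquad u(v,z):=v^{-a}\varphi\Big(\frac z{\sqrt{6Kv}}\Big).$$
We have $|\varphi'|\le\varphi$ and $\frac12\varphi''=(3y^2-1)\varphi^3\le3y^2\varphi^2-\varphi^3$. Since $2yw-1\le y^2w^2$, we also have
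\begin{align}\label{jump}
\varphi(w)-\varphi(y)-\varphi'(y)(w-y)&=(w-y)^2(y^2+2yw-1)\varphi(w)\varphi(y)^2\nonumber\\
&\le(w-y)^2y^2\varphi(y)^2.
\end{align}

For $r\in[s,t]$ let
$$v_r:=\epsilon^2+\int_r^t|\gamma_{r'}|^2dr',\qquad R_r:=\eta+\int_s^r\gamma\cdot dX^m.$$
Let $\sigma$ be the minimum of $t$, $\rho_m\vee s$, and the time after which the set $\{r\ge s:\lambda_{\min}(c_r)<1/m\}$ starts to accumulate Lebesgue measure. On $E_m(s)$ we have $\sigma=t$ and $R_t=\eta+V(\gamma)$. On $[s,\sigma]$ the martingale part of $R$ has bracket at most $K|\gamma_r|^2dr$, and its continuous part has bracket at least $K^{-1}|\gamma_r|^2dr$.

Apply the It\^o formula to $u(v_r,R_r)$ on $[s,\sigma]$, and write $y=R_{r-}/\sqrt{6Kv_r}$. The motion of $v$ contributes the drift $|\gamma|^2v^{-a-1}(a\varphi-y^2\varphi^2)$. By (\ref{jump}) and the bound on $\varphi''$, the second order term and the compensator of the jump term contribute together at most
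$$\frac{|\gamma|^2v^{-a-1}}{6K}\Big(3Ky^2\varphi^2-\frac{\varphi^3}K\Big).$$
Since $y^2\varphi=1-\varphi$ and $1-\varphi+\varphi^2\ge3/4$, the sum of these contributions is at most
$$\frac{u|\gamma|^2}v\Big(a-\frac{1-\varphi}2-\frac{\varphi^2}{6K^2}\Big)\le\frac{u|\gamma|^2}v\Big(a-\frac1{8K^2}\Big)=-\frac{au|\gamma|^2}v.$$
The drift of $R$ contributes at most
$$\frac{u|\gamma||\beta^m|}{\sqrt{6Kv}}\le\frac{au|\gamma|^2}v+Ku|\beta^m|^2.$$
Hence $u(v_r,R_r)\exp(-K\int_s^r|\beta^m|^2)$, stopped at $\sigma$, is a bounded nonnegative supermartingale. Its initial value is at most $1$, because $v_s\ge1$. On the event in the statement its terminal value is at least $\frac12\epsilon^{-2a}e^{-K^2}$. The lemma follows with $C=2e^{K^2}$.
\qed

\medskip
Next we consider strategies that trade continuously but receive information at finitely many dates. Fix $0=t_0<\dots<t_J=T$ and complete $\sigma$-algebras $\mathcal H_0\subset\dots\subset\mathcal H_{J-1}$ with $\mathcal H_k\subset\F_{t_k}$. Write $\gamma^k:=\gamma\ind_{(t_k,t_{k+1}]}$. The associated \emph{step class} $\St$ consists of all $\gamma$ such that each $\gamma^k$ is an $\mathcal H_k$-measurable element of $L^2((t_k,t_{k+1}];\R^d)$. We always use jointly measurable, hence predictable, versions. Let $\St_k$ be the set of all $\gamma\in\St$ that vanish on $[0,t_k]$. It is stable under multiplication by $\mathcal H_k$-measurable random variables. Both $\St_k$ and $\A_\delta$ are complete for convergence of $\|\cdot\|$ in probability.

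For every weight $Z$ there is a weight $\tilde Z$ such that
\begin{equation}\label{up2}
\E[\tilde ZV(\gamma)^2]\le\E[Z\|\gamma\|^2],\qquad\gamma\in\St.
\end{equation}
Indeed, put $z_k:=\E[Z|\mathcal H_k]$, apply (\ref{up}) to each $\sqrt{z_k}\gamma^k$, and take $\tilde Z:=J^{-1}Z_*\min_kz_k$.

\begin{lem}\label{lem:low}
If $\gamma_n\in\St$ and $V(\gamma_n)\to0$ in probability, then $\|\gamma_n\|\to0$ in probability.
\end{lem}
\textbf{Proof:}
Suppose that all $\gamma_n$ vanish after $t_{k+1}$, as is the case for $k=J-1$. By (A2), $\pi_m:=\PP(E_m(t_k)|\F_{t_k})$ increases to an a.s. positive limit. Fix $m$ and choose $\epsilon$ in Lemma \ref{lem:ball} with $C\epsilon^{2a}\le1/(2m)$. Apply the lemma to $\gamma_n^k$ and $\eta=\sum_{j<k}V(\gamma_n^j)$. On $\{\pi_m>1/m,\ \gamma_n^k\neq0\}$ it gives
$$\PP\big(|V(\gamma_n)|>\epsilon\|\gamma^k_n\|\,\big|\,\F_{t_k}\big)\ge\frac1{2m}.$$
Thus, for every $r>0$,
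$$\PP(\|\gamma_n^k\|>r)\le\PP(\pi_m\le1/m)+2m\,\PP(|V(\gamma_n)|>\epsilon r).$$
Let $n\to\infty$ and then $m\to\infty$. We get $\|\gamma_n^k\|\to0$ in probability. By (\ref{cont}), $V(\gamma_n-\gamma_n^k)\to0$ in probability, and we repeat the argument with $k-1$.
\qed

\medskip
The next lemma is the central estimate.

\begin{lem}\label{lem:coer}
Suppose that $\St$ contains no arbitrage. For every weight $Z$ there is a weight $Z'$ such that
$$\E[Z'\|\gamma\|^2]\le\E\big[Z(V(\gamma)^-)^2\big],\qquad\gamma\in\St.$$
\end{lem}
\textbf{Proof:}
We may assume $Z\le Z_*$. We prove the estimate on $\St_k$ by backward induction, starting from $\St_J=\{0\}$. Suppose that it holds on $\St_{k+1}$ with a weight $Z_1$. For $\gamma\in\St_k$ we have $V(\gamma-\gamma^k)^-\le V(\gamma)^-+|V(\gamma^k)|$. So (\ref{up}) gives
\begin{equation}\label{ind}
\E[Z_1\|\gamma-\gamma^k\|^2]\le2\E\big[Z(V(\gamma)^-)^2\big]+2\E[\|\gamma^k\|^2].
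\end{equation}
Define the $\mathcal H_k$-measurable random variable
$$\chi:=1\wedge\essinf\Big\{\E\big[Z(V(\gamma)^-)^2\big|\mathcal H_k\big]:\ \gamma\in\St_k,\ \|\gamma^k\|=1\Big\}.$$
We claim that $\chi>0$ a.s.

Suppose that $A:=\{\chi=0\}$ has positive probability. An essential infimum is an infimum over a countable subfamily. Pasting strategies along a countable $\mathcal H_k$-measurable partition of $A$, we find $\gamma_n\in\St_k$ which vanish outside $A$ and satisfy
$$\|\gamma_n^k\|=\ind_A,\qquad\E\big[Z(V(\gamma_n)^-)^2\big]\le1/n.$$
By (\ref{ind}), this sequence is bounded in the Hilbert space of all $\gamma\in\St_k$ with $\E[Z_1\|\gamma\|^2]<\infty$. Along a subsequence it converges weakly to some $\gamma$. By (\ref{up2}), there is a weight $Z_2\le Z$ such that $V$ is a bounded operator from this space to $L^2(Z_2\,d\PP)$. In the latter space $V(\gamma_n)\to V(\gamma)$ weakly and $V(\gamma_n)^-\to0$ strongly. Hence $V(\gamma_n)^+\to V(\gamma)$ weakly, and so $V(\gamma)\ge0$.

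Absence of arbitrage yields $V(\gamma)=0$. Testing the weak convergence against the constant $1$ gives $\E[Z_2V(\gamma_n)^+]\to0$. Therefore $V(\gamma_n)\to0$ in probability. By Lemma \ref{lem:low}, this contradicts $\|\gamma_n^k\|=\ind_A$. The claim follows.

By homogeneity, every $\gamma\in\St_k$ satisfies $\E[\chi\|\gamma^k\|^2]\le\E[Z(V(\gamma)^-)^2]$. Applying (\ref{ind}) to $\sqrt\chi\gamma$, we then get
$$\E[\chi Z_1\|\gamma-\gamma^k\|^2]\le4\E\big[Z(V(\gamma)^-)^2\big].$$
Thus $Z':=\chi Z_1/5$ works on $\St_k$.
\qed

\begin{lem}\label{lem:comp}
Suppose that $\St$ contains no arbitrage. Let $\mathcal C$ be $\St$, or a space $\A_\delta$ contained in $\St$. Let $\gamma_n\in\mathcal C$ satisfy $V(\gamma_n)^-\le\eta+\zeta_n$, where $\eta\ge0$ is a finite random variable and the $\zeta_n\ge0$ are bounded in $L^1(\PP)$. Then there are $\tilde\gamma_n\in\mathrm{conv}(\gamma_n,\gamma_{n+1},\dots)$ and $\gamma\in\mathcal C$ with $V(\tilde\gamma_n)\to V(\gamma)$ a.s. In particular, the cone of random variables dominated by a gain from $\mathcal C$ is closed in probability.
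\end{lem}
\textbf{Proof:}
By the Koml\'os theorem, suitable forward convex combinations of the $\zeta_n$ converge a.s. to a finite limit. Passing to these combinations and enlarging $\eta$, we may assume $V(\gamma_n)^-\le\eta$. Apply Lemma \ref{lem:coer} with $Z=(1+\eta)^{-2}$. It shows that $(\gamma_n)$ is bounded in the Hilbert space $\{\gamma\in\mathcal C:\E[Z'\|\gamma\|^2]<\infty\}$. By weak compactness and Mazur's lemma, forward convex combinations converge in this space. By (\ref{cont}), their gains converge a.s. along a subsequence.

For the last statement, let $f_n\le V(\gamma_n)$ with $f_n\to f$ in probability. Pass to an a.s. convergent subsequence and take $\eta=\sup_n|f_n|$, $\zeta_n=0$. Then $f\le V(\gamma)$.
\qed

\begin{lem}\label{lem:mart}
Let $\Q$ be fair for $\St$. If $\gamma\in\St$ and $\E_\Q[V(\gamma)^-]<\infty$, then $V(\gamma)\in L^1(\Q)$ and $\E_\Q[V(\gamma)]=0$.
\end{lem}
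\textbf{Proof:}
We use backward induction again. Suppose that the statement holds on $\St_{k+1}$. Let $\gamma\in\St_k$ and $A_n:=\{\|\gamma^k\|\le n\}\in\mathcal H_k$. The gain of $\ind_{A_n}\gamma^k$ is integrable with mean zero. So the gain of $\ind_{A_n}(\gamma-\gamma^k)\in\St_{k+1}$ has an integrable negative part, and hence mean zero. Thus $\E_\Q[\ind_{A_n}V(\gamma)^+]=\E_\Q[\ind_{A_n}V(\gamma)^-]$. Let $n\to\infty$.
\qed

\medskip
We can now complete the \textbf{proof of Theorem \ref{thm1}}.

\medskip
\noindent\textbf{Proof:}
We divide the argument into four steps.

\medskip
\noindent\textbf{Step I:} We reduce to step classes. Let $0<\delta_1<\delta_2$. Take a grid with mesh at most $\delta_2-\delta_1$, and let $\mathcal H_k:=\mathcal G^{\delta_1}_{t_k}$. Then $\mathcal G^{\delta_2}_{t_{k+1}}\subset\mathcal H_k$, and so
\begin{equation}\label{sand}
\A_{\delta_2}\subset\St\subset\A_{\delta_1}.
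\end{equation}

Suppose that $\delta<\delta_*$. Use (\ref{sand}) with $\delta_1=\delta<\delta_2<\delta_*$. Then $\St\subset\A_\delta$ contains an arbitrage, so (i) fails. By Lemma \ref{lem:mart}, (ii) and (iii) fail. Adding an arbitrage strictly improves any strategy with finite expected utility, so (iv) fails too.

From now on let $\delta>\delta_*$. Use (\ref{sand}) with $\delta_*<\delta_1<\delta_2=\delta$. Then $\A_\delta\subset\St$, and $\St$ contains no arbitrage. Hence (i) holds, and Lemma \ref{lem:comp} gives (a). It remains to prove (b)--(d), which imply (ii)--(iv).

\medskip
\noindent\textbf{Step II:} We prove (b). Let $\PP'\sim\PP$ have a density proportional to $Z_*/(1+|\xi|)$. By (\ref{up}), strategies with bounded $\|\gamma\|$ have $\PP'$-integrable gains. The elements of $L^1(\PP')$ dominated by a gain from $\St$ form a convex cone. This cone contains $-L^1_+$, meets $L^1_+$ only in $0$, and is closed by Lemma \ref{lem:comp}. For such a cone, the Kreps--Yan theorem \cite[Section 5.2]{DS} provides $\Q_0\sim\PP'$ with bounded $d\Q_0/d\PP'$, under which all its elements have nonpositive mean. Thus $\Q_0$ is fair for $\St$ and integrates $\xi$. By Lemma \ref{lem:mart}, $\Q_0\in\mathcal M_\delta$.

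Let $\mathcal N$ be the set of probability measures $\Q\ll\Q_0$ with bounded $d\Q/d\Q_0$, such that $\E_\Q[V(\gamma)]=0$ whenever $\gamma\in\A_\delta$ and $V(\gamma)\in L^1(\Q_0)$. Then
\begin{equation}\label{mix}
(1-\epsilon)\Q+\epsilon\Q_0\in\mathcal M_\delta,\qquad\Q\in\mathcal N,\quad0<\epsilon<1.
\end{equation}
Indeed, this mixture has the same integrable random variables as $\Q_0$, and a gain with $\Q_0$-integrable negative part is $\Q_0$-integrable.

If $y+V(\gamma)\ge\xi$, then $y\ge\E_\Q[\xi]$ for every $\Q\in\mathcal M_\delta$ that integrates $\xi$. Conversely, suppose that $\xi-y$ is not in the cone of (a). The intersection of this cone with $L^1(\Q_0)$ is closed and contains $-L^1_+$. The Hahn--Banach theorem therefore gives $\Q\in\mathcal N$ with $\E_\Q[\xi]>y$. By (\ref{mix}), some element of $\mathcal M_\delta$ which integrates $\xi$ has the same property. This proves the equality in (b). By (a), the minimum is attained when it is finite.

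\medskip
\noindent\textbf{Step III:} We prove (c). There are constants $k_1,k_2>0$ with $U(z)\le k_1-k_2z^-$. So along a maximizing sequence, $\zeta_n:=(V(\gamma_n)-\xi)^-$ is bounded in $L^1(\PP)$. Apply Lemma \ref{lem:comp} with $\eta=|\xi|$. By concavity and the Fatou lemma, the limit $\gamma$ is a maximizer. By strict concavity any two maximizers have the same gain. By Lemma \ref{lem:low}, applied to their difference, they coincide.

\medskip
\noindent\textbf{Step IV:} We prove (d). Consider the convex function
$$\Phi(f):=\inf_{\gamma\in\A_\delta}\log\E\big[e^{f-V(\gamma)}\big],\qquad f\in L^1(\Q_0).$$
Let $\Q\in\mathcal M_\delta$ integrate $f$. If $\E[e^{f-V(\gamma)}]<\infty$, then $V(\gamma)^-\in L^1(\Q)$, since $d\Q/d\PP$ is bounded. So $\E_\Q[V(\gamma)]=0$, and the Jensen inequality gives $\Phi(f)\ge\E_\Q[f]-H(\Q|\PP)$. With $f=0$ this is the inequality ``$\le$'' in (d). With $\Q=\Q_0$ it shows that $\Phi>-\infty$. Clearly $\Phi(0)\le0$.

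The function $\Phi$ is lower semicontinuous. To see this, let $f_n\to f$ in $L^1(\Q_0)$ and a.s., with $\Phi(f_n)\le y$. Choose $\gamma_n$ with $\E[e^{f_n-V(\gamma_n)}]\le e^y+1/n$. Apply Lemma \ref{lem:comp} with $\eta=\sup_n|f_n|$ and $\zeta_n=(f_n-V(\gamma_n))^+$. Convexity and the Fatou lemma yield $\Phi(f)\le y$.

By the Fenchel--Moreau theorem,
$$\CE(\delta)=-\Phi(0)=\inf_{Y\in L^\infty}\Phi^*(Y),\qquad\Phi^*(Y):=\sup_f\big(\E_{\Q_0}[Yf]-\Phi(f)\big).$$
Take $f=V(\gamma)+g$ with $V(\gamma)\in L^1(\Q_0)$ and $g$ bounded. Then
$$\Phi^*(Y)\ge\E_{\Q_0}[YV(\gamma)]+\E_{\Q_0}[Yg]-\log\E[e^g].$$
If $\Phi^*(Y)<\infty$, it follows that $d\Q:=Yd\Q_0$ defines an element of $\mathcal N$. Taking the supremum over $g$ gives $H(\Q|\PP)\le\Phi^*(Y)$. Now (\ref{mix}) and the convexity of the entropy give the inequality ``$\ge$'' in (d).
\qed

\section{Proof of Theorem \ref{thm2}}\label{sec:3}

We will use the following identity twice. Let $\gamma$ vanish outside $(s,t]$, let $\ell>0$, and suppose that $g_u:=\ell^{-1}\int_u^{u+\ell}\gamma_vdv$, $u\in[s,t]$, is adapted. Let $L$ be a continuous semimartingale with $L=0$ on $(-\infty,s]$. Since $g_t=0$, integration by parts gives
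\begin{equation}\label{parts}
\int_s^t\gamma_u\cdot\frac{L_u-L_{u-\ell}}\ell\,du=\int_s^tg_u\cdot dL_u.
\end{equation}

\begin{lem}\label{lem:na}
Assume (D). Let $s<t$ and let $\gamma\in L^2((s,t];\R^d)$ be $\F_s$-measurable. Then $\PP(V(\gamma)<0|\F_s)>0$ on $\{\gamma\ne0\}$.
\end{lem}
\textbf{Proof:}
Let $A\in\F_s$ be a subset of $\{\gamma\ne0\}$ with positive probability. We must show that $\PP(A\cap\{V(\gamma)<0\})>0$. Shrinking $A$, we may assume that for some $r>0$ the closed ball of radius $2r$ around $X_s$ lies, on $A$, in a fixed compact subset of $D$. Let $K$ be the corresponding constant in (D). By rescaling, we may also assume $\|\gamma\|=\ind_Ar/\sqrt T$.

On $A$ let $\rho:=t\wedge\inf\{u\ge s:|X_u-X_s|=2r\}$, and outside $A$ let $\rho:=s$. For $\ell>0$ let $N$ be the solution of the linear Volterra equation
$$N_u-\frac1\ell\int_{u-\ell}^uN_vdv=X_u-X_s+\int_s^u\gamma_vdv,\qquad N=0\mbox{ on }(-\infty,s].$$
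The drift of $N$ is $b_u+\gamma_u+(N_u-N_{u-\ell})/\ell$. By the Gronwall inequality, its norm in $L^2[s,\rho]$ is bounded by a constant. The Girsanov theorem gives $\PP_\ell\sim\PP$, equal to $\PP$ on $\F_s$, under which $M:=N_{\cdot\wedge\rho}$ is a martingale with $d\langle M\rangle_u\le KI\,du$.

Put $R_u:=M_u-\ell^{-1}\int_{u-\ell}^uM_vdv$. Then $\sup|R|$ is at most the modulus of continuity of $M$ at $\ell$. Each coordinate of $M$ is a Brownian motion run with a $K$-Lipschitz clock, so $\PP_\ell(\sup|R|\ge r)\to0$ as $\ell\downarrow0$. Moreover, by (\ref{parts}) and dominated convergence,
$$\E_{\PP_\ell}\Big[\Big(\int_s^t\gamma\cdot dR\Big)^2\Big]\le K\,\E\Big[\int_s^t|\gamma_u-g_u|^2du\Big]\to0.$$
On $[s,\rho]$ we have $X_u-X_s=R_u-\int_s^u\gamma_vdv$, and the last integral has norm at most $r$. So on $A\cap\{\sup|R|<r\}$ we have $\rho=t$ and $V(\gamma)=\int_s^t\gamma\cdot dR-r^2/T$. Hence $\PP_\ell(A\cap\{V(\gamma)<0\})\to\PP(A)>0$.
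\qed

\medskip
In the next lemma $B$ is a standard $d$-dimensional Brownian motion.

\begin{lem}\label{lem:upper}
Assume (D). Let $C\subset D$ be compact and convex, and let $F:\R^d\to C$ be Lipschitz with $\E[F(B_T)]=x$. Let $r>0$ and $\kappa\ge1$ be such that $C':=\{y:\dist(y,C)\le3r\}\subset D$ and $I/\kappa\le c_t\le\kappa I$ whenever $X_t\in C'$. Suppose that $F$ is constant or that $c\equiv I$. Then
$$\limsup_{\delta\downarrow0}\delta\,\CE(\delta)\le\frac{\kappa^2}2\Gamma,\qquad\Gamma:=\E\big[|F(B_T)-x-B_T|^2\big].$$
\end{lem}
\textbf{Proof:}
Fix $m\in\mathbb N$. Put $h:=\delta/(m+1)$, $\ell:=mh$, and $t_j:=jh\wedge T$ for $j\le J:=\lceil T/h\rceil$. Let $\gamma\in\A_\delta$ satisfy $\E[e^{-V(\gamma)}]\le1$. We construct a measure $\Q\ll\PP$, depending on $\gamma$, with controlled entropy and $\E_\Q[V(\gamma)]\le0$. All error terms refer to $\delta\downarrow0$ and are uniform in $\gamma$.

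\medskip
\noindent\textbf{Step I:} We change the integrator. Let $f(t,y):=\E[F(y+B_{T-t})]\in C$. Its Jacobian $\nabla f$ in $y$ is bounded and continuous on $[0,T)\times\R^d$. Define continuous processes $N$ and $L$, vanishing on $(-\infty,0]$, and $Y:=x+N+L$, by
\begin{align*}
X_t&=x+N_t+\frac1\ell\int_{t-\ell}^tL_udu,\qquad L_t=\int_0^t(\nu_u-I)dN_u,\\
\nu_u&=\nabla f(t_j,N_{t_j})\,\ind_{\dist(Y_{t_j},C)\le r},\qquad u\in(t_j,t_{j+1}].
\end{align*}
On each grid interval this is a linear Volterra equation for $N$ with a bounded kernel. So there is a unique solution, and it is a semimartingale. Note that
\begin{equation}\label{XY}
dY=\nu\,dN,\qquad X_t-Y_t=\frac1\ell\int_{t-\ell}^t(L_u-L_t)du.
\end{equation}
By (\ref{parts}),
$$V(\gamma)=\int_0^T\psi\cdot dN,\qquad\psi:=\gamma+(\nu-I)^{\top}g.$$
Since $t_{j+1}+\ell\le t_j+\delta$, the restriction $\psi^j$ of $\psi$ to $(t_j,t_{j+1}]$ is $\F_{t_j}$-measurable. With $0/0=0$, put $\theta:=h\sum_j\psi^j/\|\psi^j\|$. Then $\|\theta\|^2\le Jh^2=O(h)$.

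\medskip
\noindent\textbf{Step II:} We change the drift. Let $\rho:=\inf\{t\le T:\dist(X_t,C)=3r\}$, with $\inf\emptyset=\infty$. The process $M:=(N+\int_0^\cdot\theta_udu)_{\cdot\wedge\rho}$ has the drift
$$w_t:=\Big(b_t+\theta_t-\frac{L_t-L_{t-\ell}}\ell\Big)\ind_{t\le\rho}.$$
By the Gronwall inequality on each grid interval, $\|w\|$ is bounded by a constant depending on $\delta$. The Girsanov theorem gives $\tilde\PP\sim\PP$ under which $X^c+\int_0^\cdot w_udu$ is a local martingale. In particular, $M$ is a $\tilde\PP$-martingale with $d\langle M\rangle_t=c_t\ind_{t\le\rho}dt$. Also $H(\tilde\PP|\PP)\le\frac\kappa2\E_{\tilde\PP}[\|w\|^2]$.

On $[0,\rho]$, the process $w_t$ differs from $-\ell^{-1}\int_{(t-\ell)^+}^t(\nu-I)dM$ by a process whose norm in $L^2(dt)$ is $O(1)$. The It\^o isometry and the Fubini theorem therefore give
$$\ell H(\tilde\PP|\PP)\le\frac{\kappa^2}2\,\E_{\tilde\PP}\Big[\int_0^{T\wedge\rho}|\nu_t-I|^2dt\Big]+o(1).$$
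We claim that the last expectation is at most $\Gamma+o(1)$. If $F$ is constant, then $\nu=0$ and $\Gamma=dT$, so this is clear.

If $c\equiv I$, we may take $B=X^c+\int_0^\cdot w_udu$, which is a $\tilde\PP$-Brownian motion. On $[0,T\wedge\rho]$ we have $|N-B|\le\sqrt T\|\theta\|=o(1)$. Put $\tilde\nu:=\nabla f(t_j,N_{t_j})$ on $(t_j,t_{j+1}]$. By bounded convergence,
$$\E_{\tilde\PP}\Big[\int_0^{T\wedge\rho}|\tilde\nu_t-\nabla f(t,B_t)|^2dt\Big]\to0.$$
Since $f(t,B_t)=x+\int_0^t\nabla f(u,B_u)dB_u$, the Doob inequality shows that $x+\int_0^t\tilde\nu\,dN$ stays within distance $r$ of $f(t,B_t)\in C$ on $[0,T\wedge\rho]$, with probability tending to one. On this event $\nu=\tilde\nu$ on $[0,T\wedge\rho]$, by induction over the grid. The claim follows, because $\E[\int_0^T|\nabla f(t,B_t)-I|^2dt]=\Gamma$. In both cases,
\begin{equation}\label{ent}
\ell H(\tilde\PP|\PP)\le\frac{\kappa^2}2\Gamma+o(1).
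\end{equation}

\medskip
\noindent\textbf{Step III:} We keep the price in $C'$ by conditioning. Let $G_j$ be the event that $|M_t-M_{t_j}|\le h^{1/4}$ on $[t_j,t_{j+1}]$. By the exponential martingale inequality,
$$\tilde\PP(G_j^c|\F_{t_j})\le p:=2d\exp\Big(-\frac1{2d\kappa\sqrt h}\Big).$$
Define the probability measure $\Q$ by
$$\frac{d\Q}{d\tilde\PP}:=\prod_{j<J}\frac{\ind_{G_j}}{\tilde\PP(G_j|\F_{t_j})}\le q:=(1-p)^{-J}=1+o(1).$$
Since $\E_{\tilde\PP}[(\log d\tilde\PP/d\PP)^-]\le1$, we have
\begin{equation}\label{ent2}
H(\Q|\PP)\le\log q+q\big(H(\tilde\PP|\PP)+1\big).
\end{equation}

On $\bigcap_jG_j$ and up to time $\rho$, the processes $N$, $L$ and $Y$ oscillate by $O(h^{1/4})$ on each grid interval. The process $Y$ is constant after the first grid time at which its distance from $C$ exceeds $r$. By (\ref{XY}), $\dist(X_t,C)\le r+O(h^{1/4})$ for $t\le T\wedge\rho$. So for small $\delta$ we have $\rho=\infty$ $\Q$-a.s., and hence, $\Q$-a.s.,
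$$V(\gamma)=\sum_{j<J}\|\psi^j\|(\zeta_j-h),\qquad\zeta_j:=\int_0^T\frac{\psi^j}{\|\psi^j\|}\cdot dM.$$
Under $\tilde\PP$ and given $\F_{t_j}$, the variable $\zeta_j$ has mean zero and variance at most $\kappa$. So for small $\delta$,
$$\E_\Q[\zeta_j|\F_{t_j}]=-\frac{\E_{\tilde\PP}[\zeta_j\ind_{G_j^c}|\F_{t_j}]}{\tilde\PP(G_j|\F_{t_j})}\le\frac{\sqrt{\kappa p}}{1-p}\le h.$$
Thus $V(\gamma)$ is dominated by the $\Q$-martingale transform
$$V':=\sum_{j<J}\|\psi^j\|\big(\zeta_j-\E_\Q[\zeta_j|\F_{t_j}]\big).$$
Since $\E[e^{-V(\gamma)}]\le1$ and $H(\Q|\PP)<\infty$, the negative part of $V(\gamma)$ is $\Q$-integrable, and so is that of $V'$. The induction in the proof of Lemma \ref{lem:mart} then gives $\E_\Q[V']=0$. Hence $\E_\Q[V(\gamma)]\le0$, and by the Jensen inequality,
$$-\log\E\big[e^{-V(\gamma)}\big]\le\E_\Q[V(\gamma)]+H(\Q|\PP)\le H(\Q|\PP).$$
With (\ref{ent}) and (\ref{ent2}), this yields $\delta\,\CE(\delta)\le(1+\frac1m)\frac{\kappa^2}2\Gamma+o(1)$. Let $\delta\downarrow0$ and then $m\to\infty$.
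\qed

\medskip
We can now complete the \textbf{proof of Theorem \ref{thm2}}.

\medskip
\noindent\textbf{Proof:}
There are three steps.

\medskip
\noindent\textbf{Step I:} We prove (a) and (b). Let $\delta>0$ and let $\gamma\in\A_\delta$ be nonzero. For a grid with mesh at most $\delta$, each $\gamma^j$ is $\F_{t_j}$-measurable. Let $k$ be the first index with $\PP(\gamma^k\ne0)>0$. By Lemma \ref{lem:na} and successive conditioning, with positive probability $V(\gamma^k)<0$ and $V(\gamma^j)\le0$ for all $j>k$. So $\gamma$ is not an arbitrage, and (a) follows.

An invertible linear transformation of $X$ does not change the set of gains. So in (b) we may assume $\Sigma(x)=I$. For any $\kappa>1$, Lemma \ref{lem:upper} applies with $C=\{x\}$, $F\equiv x$ and $r$ small. Here $\Gamma=dT$, and letting $\kappa\downarrow1$ gives (b).

\medskip
\noindent\textbf{Step II:} We prove the upper bound in (c). Since $\PP\ll\W_x$, we may take $c\equiv I$. Let $\xi$ be a square integrable $D$-valued random vector with mean $x$, coupled in any way with $B_T$. By convexity, $F_0(B_T):=\E[\xi|B_T]$ takes values in $\overline D$, has mean $x$, and satisfies
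$$\E\big[|F_0(B_T)-x-B_T|^2\big]\le\E\big[|\xi-x-B_T|^2\big].$$
Let $\epsilon>0$ be small. Approximate $F_0$ by a Lipschitz map, and project onto a large compact convex subset of $D$. This gives a Lipschitz map $F_1$ with values in that subset, at distance at most $\epsilon^2$ from $F_0$ in $L^2(N(0,TI))$. Put
$$z:=x+\frac{1-\epsilon}\epsilon\big(x-\E[F_1(B_T)]\big),\qquad F:=(1-\epsilon)F_1+\epsilon z.$$
Then $|z-x|\le\epsilon$, so $F$ takes values in a compact convex subset of $D$. Also $\E[F(B_T)]=x$, and $F\to F_0$ in $L^2(N(0,TI))$ as $\epsilon\downarrow0$. Apply Lemma \ref{lem:upper} with $\kappa=1$, let $\epsilon\downarrow0$, and take the infimum over $\xi$. We obtain $\limsup_{\delta\downarrow0}\delta\,\CE(\delta)\le\Lambda$.

\medskip
\noindent\textbf{Step III:} We prove the lower bound in (c), using a continuous time version of \cite[Lemma 2.5]{BD}. Let $Z:=d\PP/d\W_x$ and $\Q\in\mathcal M_\delta$. The density $d\Q/d\W_x$ is bounded by a multiple of $Z$, so $H(\Q|\W_x)<\infty$. By the Girsanov theorem under finite entropy \cite{L}, there are a $\Q$-Brownian motion $B$ and an adapted process $\vartheta$ with
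$$X=x+B+\int_0^\cdot\vartheta_tdt,\qquad H(\Q|\W_x)=\frac12\E_\Q[\|\vartheta\|^2].$$
Fairness gives $\E_\Q[\int_0^T\gamma_t\cdot\vartheta_tdt]=0$ for bounded $\gamma\in\A_\delta$. By approximation this extends to all $\gamma\in\A_\delta$ with $\E_\Q[\|\gamma\|^2]<\infty$.

Let $\zeta:=X_T-x-B_T=\int_0^T\vartheta_tdt$ and $R_t:=\E_\Q[\zeta|\F_t]$. Take for $\gamma$ the left-continuous version of $R_{(t-\delta)^+}$. Then
$$\E_\Q[|\zeta|^2]=\E_\Q\Big[\int_0^TR_t\cdot\vartheta_tdt\Big]=\E_\Q\Big[\int_0^T(R_t-R_{(t-\delta)^+})\cdot\vartheta_tdt\Big].$$
By orthogonality of martingale increments,
$$\int_0^T\E_\Q\big[|R_t-R_{(t-\delta)^+}|^2\big]dt\le\delta\,\E_\Q[|\zeta|^2].$$
The Cauchy--Schwarz inequality now gives $\delta H(\Q|\W_x)\ge\frac12\E_\Q[|\zeta|^2]$. The right-hand side is at least $\Lambda$, because $X_T\in D$ and $\E_\Q[X_T]=x$.

Finally, let $p>1$. The entropy inequality gives $p\,\E_\Q[\log Z]\le H(\Q|\W_x)+\log\E_{\W_x}[Z^p]$. Therefore
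$$\delta H(\Q|\PP)=\delta H(\Q|\W_x)-\delta\,\E_\Q[\log Z]\ge\Big(1-\frac1p\Big)\Lambda-\frac\delta p\log\E_{\W_x}[Z^p].$$
By Theorem \ref{thm1}(d), the same lower bound holds for $\delta\,\CE(\delta)$. Letting $\delta\downarrow0$ and then $p\to\infty$ completes the proof.
\qed

\begin{thebibliography}{99}

\bibitem{BD} P. Bank and Y. Dolinsky, A note on utility indifference pricing with delayed information, SIAM J. Financial Math. 12 (2021), SC31--SC43.

\bibitem{CR} L. Carassus and M. R\'asonyi, Risk-neutral pricing for arbitrage pricing theory, J. Optim. Theory Appl. 186 (2020), 248--263.

\bibitem{CKT} C. Cuchiero, I. Klein and J. Teichmann, A fundamental theorem of asset pricing for continuous time large financial markets in a two filtration setting, Teor. Veroyatn. Primen. 65 (2020), 498--520.

\bibitem{DMW} R. C. Dalang, A. Morton and W. Willinger, Equivalent martingale measures and no-arbitrage in stochastic securities market models, Stochastics Stochastics Rep. 29 (1990), 185--201.

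\bibitem{DS95} F. Delbaen and W. Schachermayer, Arbitrage possibilities in Bessel processes and their relations to local martingales, Probab. Theory Related Fields 102 (1995), 357--366.

\bibitem{DS} F. Delbaen and W. Schachermayer, The Mathematics of Arbitrage, Springer, 2006.

\bibitem{Do} N. Dokuchaev, On the no-arbitrage market and continuity in the Hurst parameter, arXiv:1509.06472.

\bibitem{D} Y. Dolinsky, Exponential utility maximization with delay in a continuous time Gaussian framework, arXiv preprint, November 2023.

\bibitem{D26} Y. Dolinsky, Long-horizon investment with delayed information in a mean-reverting market, arXiv:2610.21447.

\bibitem{DZ} Y. Dolinsky and O. Zuk, Exponential utility maximization in a discrete time Gaussian framework, arXiv:2305.18136.

\bibitem{Du} R. M. Dudley, Wiener functionals as It\^o integrals, Ann. Probab. 5 (1977), 140--141.

\bibitem{FK} R. Fernholz and I. Karatzas, Relative arbitrage in volatility-stabilized markets, Ann. Finance 1 (2005), 149--177.

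\bibitem{F} M. Fukasawa, Fundamental theorem of discrete asset pricing, arXiv:2610.21442.

\bibitem{KS} Yu. Kabanov and C. Stricker, The Dalang--Morton--Willinger theorem under delayed and restricted information, in: In Memoriam Paul-Andr\'e Meyer, Springer, 2006, 209--213.

\bibitem{L} C. L\'eonard, Girsanov theory under a finite entropy condition, in: S\'eminaire de Probabilit\'es XLIV, Springer, 2012, 429--465.

\bibitem{M} J. M. McNamara, A regularity condition on the transition probability measure of a diffusion process, Stochastics 15 (1985), 161--182.

\bibitem{RS} M. R\'asonyi and L. Stettner, On utility maximization in discrete-time financial market models, Ann. Appl. Probab. 15 (2005), 1367--1395.

\bibitem{T} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, Theory Probab. Appl. 20 (1975), 416--418.

\end{thebibliography}

\end{document}
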